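# Limit laws for the empirical Bayes risk in the classification of a mixture with varying concentrations and a singular decision boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel empirical Bayes classifier is trained on a sample from a two-component mixture with varying concentrations. Ivan'ko proved that its excess error, multiplied by $N^{4/5}$, converges in law to the square of a normal variable if the observations are scalar and the weighted densities cross once and transversally. We find the limit law of the error in every dimension $d$, assuming neither a single crossing nor transversality. There are six regimes, determined by $d$ and by the Hessians at the singular points of the decision boundary. For $d\ge4$, every boundary that separates the classes gives a normal limit, and this is false for $d\le3$. The Epanechnikov kernel minimizes the mean error asymptotically in all the regimes.

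## 1. Introduction

In many classification problems the training objects carry no labels, and one knows only the probability with which each object belongs to each class. Such data are modelled by a mixture with varying concentrations. The class densities can be estimated by weighted kernel estimators [2] and substituted into the Bayes rule. The error $L_N$ of the resulting classifier is random, and one wants to know how it deviates from the Bayes error $L^*$.

Exponential bounds for $L_N-L^*$ are given in [3], and a classifier based on projections of vector data is studied in [4]. Ivan'ko [1] found the limit law for scalar data with one transversal crossing of the densities. For labelled samples, Hall and Kang [5] expanded the mean error. For the related problem of estimating density level sets, Cadre [6] and Qiao [7] obtained first order asymptotics. The closest distributional result is the central limit theorem of Mason and Polonik [8], whose condition $Nh^{d+2}=O(1)$ excludes bandwidths $h$ of the optimal order. The asymptotic formulas in [1] and [5]–[8] require a nonvanishing gradient on the boundary. The margin conditions of [9, 10] allow the gradient to vanish, but yield rates rather than limit laws.

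The gradient vanishes in simple examples. For two equally likely centred normal classes with covariance matrices $\operatorname{diag}(1,2)$ and $\operatorname{diag}(2,1)$, the boundary is a pair of crossing lines. In this paper we allow arbitrary singular points and determine the limit law of $L_N$ in every dimension. The theorem of [1] is one of six cases. In the example, the crossing point alone determines the fluctuations of $L_N$, which are of order $N^{-2/3}$ and are not normal.

Our observations are not identically distributed, and we do not use the Poissonization method of [8]. We combine Witsenhausen's theorem on maximal correlation [11] with the Stein–Tikhomirov method [12]. Maximal correlations are applied to spatial limit theorems in another setting in [13].

## 2. The model and the classifier

Let $\xi_1,\dots,\xi_N$ be independent vectors in $\mathbf R^d$, where $\xi_j$ has density $\sum_{k=1}^Mw_j^kf_k$. The densities $f_k$ are unknown. The concentrations $w_j^k$ are known and may depend on $N$. Take nonrandom weights with $N^{-1}\sum_ja_j^kw_j^l=\delta_{kl}$, for instance those of [1, 2], and put
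$$\hat f_k(x)=\frac1{Nh^d}\sum_{j=1}^Na_j^kK\Big(\frac{x-\xi_j}h\Big).$$

A new object belongs to class $k$ with probability $\lambda_k>0$. The Bayes classifier maximizes $\lambda_kf_k(x)$, and the empirical one maximizes $\lambda_k\hat f_k(x)$. Ties go to the smaller index. As in [1, 5], errors are counted on a compact set $\Re$. Thus $L_N$ is the conditional probability, given the sample, that the new object falls in $\Re$ and is misclassified, and $L^*$ is the same probability for the Bayes classifier.

Except in Theorem 3.3, we take $M=2$ and write
$$g=\lambda_1f_1-\lambda_2f_2,\qquad \hat g=\lambda_1\hat f_1-\lambda_2\hat f_2,\qquad a_j=\lambda_1a_j^1-\lambda_2a_j^2 .$$
If $I_N(x)$ is the indicator that the two classifiers disagree at $x$, then
$$L_N-L^*=\int_\Re|g(x)|\,I_N(x)\,dx. \tag{1}$$
Throughout, $\varsigma$ is a standard normal variable and $\Phi$ is its distribution function. The theorem of [1] states that
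$$N^{4/5}(L_N-L^*)\Rightarrow(A+B\varsigma)^2 \tag{2}$$
for certain constants $A$ and $B$, provided that $\Re$ is an interval, $h=cN^{-1/5}$, and $g$ has a single zero, at which $g'\neq0$.

## 3. Main results

The decision boundary and its singular part are
$$Z=\{x\in\Re: g(x)=0\},\qquad Z_0=\{z\in Z:\nabla g(z)=0\}.$$
Let $S$ be the $(d-1)$-dimensional Hausdorff measure. We use the following conditions.

- b1) The densities are bounded, continuous in a neighborhood of $\Re$, and positive on $Z$.
- b2) The set $Z$ has Lebesgue measure zero and contains an interior point of $\Re$.
- b3) Near $Z$, the function $g$ is twice differentiable with bounded Hessian $H$. Near $Z_0$, the Hessian is Hölder continuous with some exponent $\beta\in(0,1]$.
- b4) The kernel $K$ is a bounded, compactly supported probability density with mean zero and covariance matrix $\Sigma$.
- b5) We have $\sup_{j,k,N}|a_j^k|<\infty$, and the limits $\alpha_k=\lim N^{-1}\sum_ja_j^2w_j^k$ exist.
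- b6) The bandwidth is $h=cN^{-1/(d+4)}$ with $c>0$.
- b7) We have $Z_0\cap\partial\Re=\emptyset$ and $S(Z\cap\partial\Re)=0$, and $Z$ is the closure of $Z\cap\operatorname{int}\Re$.

Condition b7) serves only to exclude effects of the edge of $\Re$. Put
$$b(x)=\tfrac12\operatorname{tr}(H(x)\Sigma),\qquad \sigma^2(x)=\frac{\alpha_1f_1(x)+\alpha_2f_2(x)}{c^{d+4}},\qquad \rho(t)=\int K(u)K(u+t)\,du .$$
The Cauchy–Schwarz inequality gives $\alpha_k\ge\lambda_k^2$, so $\sigma>0$ on $Z$.

For $z\in Z$, let $G_z$ be a measurable centred stationary Gaussian field on $\mathbf R^d$ with covariance $\rho$. These fields are independent of each other and of $\varsigma$. Put
$$Y_z(t)=b(z)+\sigma(z)G_z(t),\qquad q_z(t)=\tfrac12t^{\top}H(z)t,\qquad \chi(u,y)=\mathbf 1\{u(u+y)<0\}.$$
The contribution of a singular point $z$ is described by
$$J_z^R=\int_{|t|\le R}|q_z(t)|\,\chi\big(q_z(t),Y_z(t)\big)\,dt,\qquad J_z=\lim_{R\to\infty}\big(J_z^R-\mathsf EJ_z^R\big)\quad\text{in }L^2 .$$
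The normal contributions are described by
$$v(z,p)=\frac1{|p|^2}\int_{p^\perp}\Big(\tfrac12\sigma^4(z)\rho^2(t)+b^2(z)\sigma^2(z)\rho(t)\Big)\,S(dt),\qquad \tau^2=\int_{Z\setminus Z_0}v(z,\nabla g(z))\,S(dz).$$
For $d=3$, let $\kappa_z^2$ be the integral of $v(z,H(z)t)$ with respect to arc length on $\{t:|t|=1,\ q_z(t)=0\}$, and put $\kappa^2=\sum_{z\in Z_0}\kappa_z^2$.

**Theorem 3.1.** *Assume b1)–b6), and write $\bar L_N=L_N-\mathsf EL_N$.*

1) *If $\det H(z)=0$ for some $z\in Z_0\cap\operatorname{int}\Re$, then in every dimension*
$$\bar L_N/\sqrt{\operatorname{Var}L_N}\Rightarrow\varsigma .$$
*Moreover, $h^{-2d-4+\gamma}\operatorname{Var}L_N\to\infty$ for every $\gamma<\beta/(2+\beta)$.*

*Suppose that there is no such point and that b7) holds. Then $Z_0$ is finite, and exactly one of the following cases occurs.*

2) *If $d=1$ and $Z_0=\emptyset$, then*
$$h^{-4}(L_N-L^*)\Rightarrow\sum_{z\in Z}\frac{Y_z(0)^2}{2|g'(z)|}.$$

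3) *If $d\le2$ and $Z_0\ne\emptyset$, or if $d\ge4$ and $Z=Z_0$, then*
$$h^{-d-2}\bar L_N\Rightarrow\sum_{z\in Z_0}J_z .$$

4) *If $d=3$ and no $H(z)$ with $z\in Z_0$ is indefinite, then*
$$h^{-5}\bar L_N\Rightarrow\tau\varsigma+\sum_{z\in Z_0}J_z .$$

5) *If $d=3$ and some $H(z)$ with $z\in Z_0$ is indefinite, then $\kappa>0$ and*
$$h^{-5}|\ln h|^{-1/2}\bar L_N\Rightarrow\kappa\varsigma .$$

6) *If $d=2$ and $Z_0=\emptyset$, or if $d\ge4$ and $Z\ne Z_0$, then*
$$h^{-(d+7)/2}\bar L_N\Rightarrow\tau\varsigma .$$

*In cases 4) and 6), $\tau$ is finite, and it is positive if $Z\neq Z_0$. In cases 3) and 4), each $J_z$ exists and is neither constant nor normal.*

**Corollary 3.1.** *Assume b1)–b7). Some affine normalization of $L_N$ converges in law to $\varsigma$ if and only if we are in case 1), 5) or 6), or in case 4) with $Z_0=\emptyset$. In particular, this happens whenever $d\ge4$ and $g$ changes sign on a connected component of $\operatorname{int}\Re$.*

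Every smooth function agrees near $\Re$ with a positive multiple of $f_1-f_2$ for suitable positive densities. Hence all the cases occur, and the last assertion of the corollary fails for $d=1,2,3$.

The next result gives the centring. Suppose that $H$ is continuous and $\sigma>0$ on a compact neighborhood $O$ of $Z$, and define the nondecreasing function
$$\Lambda(s)=\int_{O\cap\Re}|g|\;\Phi\Big(-\frac{s^{-2}|g|+b\operatorname{sgn}g}{\sigma\|K\|_2}\Big)\,dx,\qquad s>0 .$$

**Theorem 3.2.** *Assume b1)–b6), and let $H$ be continuous near $Z$. For every $\delta\in(0,1)$ and all large $N$,*
$$(1-\delta)\Lambda\big((1-\delta)h\big)\le \mathsf EL_N-L^*\le(1+\delta)\Lambda\big((1+\delta)h\big).$$

**Example 3.1.** Let $d=1$, and let a smooth $g$ have a single zero $z\in\operatorname{int}\Re$, with $|g(x)|\sim A|x-z|^k$. For $k=1$ we obtain (2). For $k=2$ the fluctuations are of order $N^{-3/5}$ and are not normal. For $k\ge3$, the substitution $x=z+s^{2/k}y$ in $\Lambda(s)$ gives
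$$\mathsf EL_N-L^*\sim\frac{\mathsf E|\varsigma|^{1+1/k}}{(k+1)A^{1/k}}\big(\sigma(z)\|K\|_2\,h^2\big)^{1+1/k}.$$
In this case $L_N-L^*$ is nonnegative and asymptotically normal, so its ratio to its mean tends to one in probability.

Asymptotic normality extends to any number of classes.

**Theorem 3.3.** *Let $M\ge2$. Assume b4) and b6), let the weights be uniformly bounded, and let the densities be bounded and of class $C^2$ near $\Re$. Let $Z$ be the set of points of $\Re$ where $\max_k\lambda_kf_k$ is attained more than once. Suppose that $Z$ has measure zero, and that at some interior point of $\Re$ the maximum is attained by exactly two functions, whose gradients differ. Then*
$$\bar L_N/\sqrt{\operatorname{Var}L_N}\Rightarrow\varsigma\qquad\text{for } d\ge4 .$$
*The same holds for $d=2,3$ if the maximizing functions have pairwise distinct gradients at every point of $Z$.*

**Remark 3.1.** For a single zero, case 2) is (2) with
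$$A=\frac{c^2\Sigma\,g''(z)}{2\sqrt{2|g'(z)|}},\qquad B^2=\frac{\|K\|_2^2\,(\alpha_1f_1(z)+\alpha_2f_2(z))}{2c\,|g'(z)|}.$$
The powers of $c$ printed in [1] correspond to $h=(c/N)^{1/5}$, and the sum $\lambda_1a^1+\lambda_2a^2$ in the variance there should be a difference. We need neither differentiability of $K$ nor bounded variation of the weights. The paper [1] admits kernels of unbounded support and densities that jump to zero at the ends of $\Re$. Case 2) holds in that setting too, by Remark 5.1.

**Remark 3.2.** The optimality of the Epanechnikov kernel, shown in [1] for (2), holds under the assumptions of Theorem 3.2, whatever the boundary. The kernel $K^*\propto\big(1-t^\top\Sigma^{-1}t/(d+4)\big)_+$ is the unique minimizer of $\|K\|_2$ among centred densities with covariance $\Sigma$. Indeed, $\int(K-K^*)K^*\ge0$, because dropping the positive part in the second factor can only decrease this integral and makes it zero.

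For $K\ne K^*$, put $\theta=(\|K^*\|_2/\|K\|_2)^{2/(d+4)}<1$. The pair $(K^*,\theta c)$ has the same function $\Lambda$ as $(K,c)$, and its bandwidth is $\theta h$. By Theorem 3.2, the ratio of its mean excess error to that of $(K,c)$ has upper limit at most one.

## 4. Local functionals of nonhomogeneous samples

For a Borel set $A$, let $\xi_j^A=\xi_j$ if $\xi_j\in A$, and let $\xi_j^A=*$ otherwise. Let $\mathcal F_A=\sigma(\xi_j^A,\ j\le N)$. We write $|A|$ for Lebesgue measure, $\|\cdot\|$ for the norm in $L^2(\mathsf P)$, and $\bar f$ for a bound on the densities. The letters $C$ and $c'$ denote positive constants that may change from line to line.

**Lemma 4.1.** *Let $A,B,D$ be disjoint, with $\bar f\,|A\cup B\cup D|\le1/2$. Let $U\in L^2(\mathcal F_{A\cup D})$ and $V\in L^2(\mathcal F_{B\cup D})$, with $\mathsf E(U\mid\mathcal F_D)=0$. Then*
$$|\mathsf EUV|\le2\bar f\sqrt{|A||B|}\;\|U\|\,\|V\| .$$

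*Proof.* Condition on $\mathcal F_D$. The observations outside $D$ remain independent. Take one of them, $\xi$, and let $p$ and $p'$ be its conditional probabilities of falling in $A$ and in $B$. Then $p/(1-p)\le2\bar f|A|$ and $p'/(1-p')\le2\bar f|B|$.

Let $u(\xi^A)$ and $u'(\xi^B)$ be centred, with values $u_*$ and $u'_*$ at $*$. Since $(u-u_*)(u'-u'_*)=0$, we have $\mathsf Euu'=-u_*u'_*$. Also
$$u_*^2=\big(\mathsf E(u-u_*)\big)^2\le p\,(\mathsf Eu^2+u_*^2),$$
and likewise for $u'$. Thus the maximal correlation of $\xi^A$ and $\xi^B$ is at most $2\bar f\sqrt{|A||B|}$.

By [11], for independent pairs $(X_j,X_j')$ the maximal correlation of the vectors $(X_j)$ and $(X'_j)$ is the largest of the maximal correlations of the pairs. This proves the inequality conditionally on $\mathcal F_D$. Now take expectations and apply the Cauchy–Schwarz inequality. ∎

Partition $\mathbf R^d$ into half-open lattice cubes of side $h$. For a cube $Q$, let $Q^+$ be the union of $Q$ and its $3^d-1$ neighbors. The next theorem does not compare the variance of the sum with the sum of the variances. This matters because contributions from the two sides of an irregular boundary may cancel.

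**Theorem 4.1.** *For each $N$, let $Q_i$ range over $o(h^{-d})$ cubes. Let $U_i$ be $\mathcal F_{Q_i^+}$-measurable, with $|U_i|\le\epsilon_N\to0$. If $\operatorname{Var}\sum_iU_i\to s^2<\infty$, then $F=\sum_i(U_i-\mathsf EU_i)\Rightarrow s\varsigma$.*

*Proof.* Enumerate all cubes of $\bigcup Q_i^+$ as $Q_1,\dots,Q_m$. Then $\pi_N=mh^d\to0$. Put $A_k=Q_1\cup\dots\cup Q_k$ and
$$V_{ik}=\mathsf E(U_i\mid\mathcal F_{Q_i^+\cap A_k})-\mathsf E(U_i\mid\mathcal F_{Q_i^+\cap A_{k-1}}),\qquad V_k=\sum_iV_{ik}.$$
Then $F=\sum V_k$. Since $V_{ik}=0$ unless $Q_k\subset Q_i^+$, we have $|V_k|\le C\epsilon_N$. Moreover, $V_k$ is centred and $\mathcal F_{T_k}$-measurable, where $T_k$ consists of the cubes of $A_k$ within lattice sup-distance 2 of $Q_k$. Write $k\sim l$ if $Q_k$ and $Q_l$ are within distance 4, and put $s_N^2=\sum\|V_k\|^2$.

If $k\not\sim l$, then $T_k\cap T_l=\emptyset$. Lemma 4.1 with $D=\emptyset$ gives
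$$\sum_{k\not\sim l}|\mathsf EV_kV_l|\le Ch^d\Big(\sum\|V_k\|\Big)^2\le C\pi_Ns_N^2 . \tag{3}$$
If $l<k$ and $l\sim k$, apply the lemma to $V_{ik}$ and $V_l$, with $A=Q_k$, $D=Q_i^+\cap A_{k-1}$ and $B=T_l\setminus D$. It gives $|\mathsf EV_kV_l|\le Ch^d\epsilon_N^2$, so these pairs contribute $O(\pi_N\epsilon_N^2)$ in total. Hence $\operatorname{Var}F=s_N^2(1+o(1))+o(1)$, and $s_N^2\to s^2$.

Put $W_k=\sum_{l\sim k}V_l$ and $T=\sum V_kW_k$. We have just shown that $\mathsf ET\to s^2$. The product $V_kW_k$ depends only on cubes within distance 6 of $Q_k$. Treating distant pairs as in (3), and near pairs by the Cauchy–Schwarz inequality, we get
$$\operatorname{Var}T\le C\sum\|V_kW_k\|^2\le C\epsilon_N^2s_N^2\to0 .$$

Let $\varphi_N(t)=\mathsf Ee^{itF}$. Taylor's formula gives
$$\varphi_N'(t)=i\sum_k\mathsf EV_ke^{it(F-W_k)}-t\,\mathsf E\,Te^{itF}+O\Big(t^2\sum_k\mathsf E|V_k|W_k^2\Big).$$
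The last sum is at most $C\epsilon_Ns_N^2$. The variable $F-W_k$ is $\mathcal F_{A_m\setminus T_k}$-measurable. By Lemma 4.1, the first sum is therefore at most $C\sqrt{h^d\pi_N}\sum\|V_k\|\le C\pi_Ns_N$ in modulus. Thus $\varphi_N'(t)=-ts^2\varphi_N(t)+o(1)$ locally uniformly, and $\varphi_N(t)\to e^{-s^2t^2/2}$. ∎

## 5. Proofs of the main results

We take the support of $K$ to lie in the unit ball, since another radius changes only constants. Balls $B(x,r)$ are closed. Put
$$\eta_N=h^{-2}(\hat g-\mathsf E\hat g),\qquad b_N=h^{-2}(\mathsf E\hat g-g).$$
Both $\eta_N(x)$ and $I_N(x)$ are $\mathcal F_{B(x,h)}$-measurable, and $\mathsf E\hat g(x)=\int K(u)g(x-hu)\,du$.

**Lemma 5.1.**

(a) *The function $b_N$ is uniformly bounded near $Z$. For large $N$ and all $x\in\Re$, we have $\mathsf EI_N(x)\le Ce^{-|g(x)|/h^2}$.*

(b) *If $x_N\to z\in Z$ and $t_N\to t$, then $\eta_N(x_N+ht_N)\Rightarrow\sigma(z)G_z(t)$.*

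(c) *Suppose in addition that $h^{-2}g(x_N+ht_N)\to u\ne0$, and that $z\in Z_0$ or $x_N=z+O(h)$. Then $I_N(x_N+ht_N)\Rightarrow\chi(u,Y_z(t))$.*

*The convergence is joint for finitely many sequences $t_N$ and finitely many distinct points $z$.*

*Proof.* The variable $\eta_N(x)$ is a sum of independent centred terms bounded by $C/(Nh^{d+2})\le Ch^2$, and its variance is bounded. Hence $\sup_{x,N}\mathsf Ee^{\lambda|\eta_N(x)|}<\infty$ for every $\lambda$.

Near $Z$, Taylor's formula and b4) give $|b_N|\le C$, so $I_N=1$ forces $|\eta_N|\ge|g|/h^2-C$. On the rest of $\Re$, the function $|g|$ is bounded away from zero and $\mathsf E\hat g\to g$ uniformly, so $I_N=1$ forces $|\eta_N|\ge c'|g|/h^2$. Markov's inequality proves (a).

The covariance of $\eta_N(x+ht)$ and $\eta_N(x+ht')$ equals
$$c^{-d-4}\sum_k\Big(\frac1N\sum_ja_j^2w_j^k\Big)\int K(u+t)K(u+t')f_k(x-hu)\,du+O(h^d).$$
This tends to $\sigma^2(z)\rho(t-t')$ as $x\to z$. For points with distinct limits the covariance tends to zero. Lindeberg's theorem gives (b).

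In (c) we have $b_N(x_N+ht_N)\to b(z)$. This follows from the continuity of $H$ if $z\in Z_0$, and from Taylor's formula at $z$ with Peano's remainder if $x_N=z+O(h)$. Since $Y_z(t)$ has a density, (c) follows from (b). ∎

**Remark 5.1.** For $d=1$ and $Z\subset\operatorname{int}\Re$, the lemma remains true in the setting of [1]. There $K$ is a bounded centred density with finite variance, and the $f_k$ are continuous on the interval $\Re$ and vanish outside it. For $x$ near $Z$ and all $u$, we have $|g(x-hu)-g(x)+hug'(x)|\le Ch^2u^2$, so dominated convergence applies to $b_N$. Away from $Z$, we have $\mathsf E\hat g(x)=g(x)\int_{x-hu\in\Re}K(u)\,du+o(1)$ uniformly. The integral is bounded away from zero because $K$ charges both half-lines. The rest of the proof is unchanged. Our proof of case 2) uses only this lemma.

Put
$$\ell=\ln^2N,\qquad \Re_N=\{x\in\Re:|g(x)|\le h^2\ell\},\qquad \omega=|g|e^{-|g|/(2h^2)}\mathbf 1_{\Re_N},$$
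$$\Delta(D)=\int_{D\cap\Re_N}|g|I_N\,dx,\qquad \Delta=\Delta(\mathbf R^d).$$
By (1) and Lemma 5.1(a), $\|L_N-L^*-\Delta\|=O(N^{-p})$ for every $p$. It therefore suffices to study $\Delta$. The sets $\Re_N$ lie in shrinking neighborhoods of the compact null set $Z$, so they meet only $o(h^{-d})$ cubes. Thus Theorem 4.1 applies to multiples of the variables $\Delta(Q_i\cap D)$, once their size and the variance of their sum are controlled.

Lemmas 4.1 and 5.1(a) give $\|\Delta(D)\|\le C\int_D\omega$ and, for $x,y\in\Re_N$,
$$\big|g(x)g(y)\operatorname{Cov}(I_N(x),I_N(y))\big|\le C\omega(x)\omega(y)\big(\mathbf 1\{|x-y|\le2h\}+h^d\big). \tag{4}$$

### 5.1. A degenerate singular point

**Lemma 5.2.** *Let $z$ be as in case 1), let $0<\gamma<\beta/(2+\beta)$, and put $n=\lceil h^{-\gamma}\rceil$. For large $N$ there are points $x_1,\dots,x_n$, tending uniformly to $z$ and at least $6h$ apart, such that $c'h^2\le|g|\le Ch^2$ on every $B(x_k,2h)$.*

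*Proof.* Suppose first that $H(z)\ne0$. Choose a unit vector $e$ with $H(z)e=0$, and a point $t_0$ such that $q_z\neq0$ on $B(t_0,2)$. Put $x_k=z+h(t_0+6ke)$. For $|t|\le2$,
$$g(x_k+ht)=h^2q_z(t_0+t)+O\big((nh)^{2+\beta}\big),$$
and the remainder is $o(h^2)$ by the choice of $\gamma$.

Now let $H(z)=0$, and put $\delta=h^{2/(2+\beta)}$. By b2), $g$ does not vanish identically in any neighborhood of $z$. So for small $h$ there is a point $y$ nearest to $z$ with $|g(y)|=h^2$, and $y\to z$. Since $|g(x)|\le C|x-z|^{2+\beta}$, we have $|y-z|\ge c'\delta$. Hence $|g|\le h^2$ on a ball of radius $c'\delta$ that has $y$ on its boundary.

On this ball, the quadratic Taylor polynomial of $g$ at $y$ is bounded by $h^2+C\delta^{2+\beta}\le Ch^2$. All norms on quadratic polynomials are equivalent, so rescaling gives
$$|\nabla g(y)|\le Ch^2/\delta,\qquad |H(y)|\le Ch^2/\delta^2 .$$
It follows that $|g-g(y)|\le h^2/2$ on $B(y,\epsilon\delta)$ for a small fixed $\epsilon$. As $nh=o(\delta)$, this ball contains the required smaller balls. ∎

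*Proof of case 1).* Let $s_k$ be the sign of $g$ on $B(x_k,2h)$. Put $\psi_k=-s_k\eta_N(x_k)$ and $\Psi=\sum\psi_k$. Lemma 4.1 gives $\operatorname{Var}\Psi\le Cn+Cn^2h^d\le Cn$.

We bound $\operatorname{Cov}(\Delta,\psi_k)$ from below. By Lemma 4.1, the points outside $B(x_k,2h)$ contribute at most
$$Ch^d\int\omega\le Ch^{d+2}|\Re_N|=o(h^{d+2})$$
in modulus. For $x=x_k+ht$ with $|t|\le2$, the variable $I_N(x)$ indicates that $-s_k\eta_N(x)$ passes the bounded threshold $h^{-2}|g(x)|+s_kb_N(x)$.

If $(X,X')$ is a centred normal pair, then $\operatorname{Cov}(\mathbf 1\{X>u\},X')$ equals $\operatorname{Cov}(X,X')$ times the density of $X$ at $u$. Apply Lemma 5.1(b) along subsequences on which $t$, $s_k$ and the threshold converge, using the uniform integrability of $\psi_k$. We obtain
$$\operatorname{Cov}(I_N(x_k+ht),\psi_k)\ge c'\rho(t)-o(1)$$
uniformly in $k$ and $|t|\le2$. Since $\rho\ge0$ and $\int\rho=1$, Lemma 5.2 gives $\operatorname{Cov}(\Delta,\psi_k)\ge c'h^{d+2}$. Therefore
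$$\operatorname{Var}\Delta\ge\frac{\operatorname{Cov}(\Delta,\Psi)^2}{\operatorname{Var}\Psi}\ge c'h^{2d+4-\gamma}.$$
As $\gamma<\beta/(2+\beta)$ is arbitrary, this proves the assertion on the variance. Finally, $\Delta(Q_i)\le h^{d+2}\ell=o(\sqrt{\operatorname{Var}\Delta})$, so Theorem 4.1 applies. ∎

### 5.2. Nondegenerate singular points

Assume now b7) and $\det H\neq0$ on $Z_0$. The points of the compact set $Z_0$ are isolated, so $Z_0$ is finite. Put $r(x)=\min\{1,\operatorname{dist}(x,Z_0)\}$, with $r\equiv1$ if $Z_0=\emptyset$. Near $Z$ we have $c'r\le|\nabla g|\le Cr$.

Let $x\in\Re_N$. On a ball about $x$ of radius a small fixed multiple of $r(x)$, the derivative of $g$ in the direction of $\nabla g(x)$ is at least $c'r(x)$. Along each chord in that direction, the integral of $\omega$ is thus at most $Ch^4/r(x)$, and that of $|g|\mathbf 1_{\Re_N}$ is at most $Ch^4\ell^2/r(x)$. For the cube $Q$ containing $x$, it follows that
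$$\int_{B(x,2h)}\omega\le\frac{Ch^{d+3}}{r(x)\vee h},\qquad \Delta(Q)\le\frac{C\ell^2h^{d+3}}{r(x)\vee h}. \tag{5}$$
(Both bounds are trivial if $r(x)\le Ch$.) Covering $\Re_N\cap\{s/2<r\le s\}$ by a bounded number of such balls, we also get
$$\int_{\{s/2<r\le s\}}\omega\le Ch^4s^{d-2},\qquad 0<s\le1. \tag{6}$$

Define
$$\Gamma_D(x)=|g(x)|\int_{D\cap\Re_N\cap B(x,2h)}|g(y)|\operatorname{Cov}(I_N(x),I_N(y))\,dy .$$
By (4),
$$\operatorname{Var}\Delta(D)=\int_{D\cap\Re_N}\Gamma_D\,dx+O\Big(h^d\Big(\int_D\omega\Big)^2\Big). \tag{7}$$
Summing (5) and (6) over dyadic shells gives, for $h\le s\le s'\le1$,
$$\operatorname{Var}\Delta(\{s<r\le s'\})\le Ch^{d+7}\int_{s/2}^{s'}y^{d-4}\,dy. \tag{8}$$
Here the remainder in (7) is of smaller order than the right side of (8). Indeed, it is at most $Ch^{d+8}(\int y^{d-3}dy)^2\le Ch^{d+8}\int y^{d-4}dy\int y^{d-2}dy$, and $h\int_{h/2}^1y^{d-2}dy\to0$. The integral in (8) explains the special role of $d=3$.

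**Lemma 5.3.**

(a) *For all $\delta\in(0,1)$ outside a countable set,*
$$h^{-d-7}\operatorname{Var}\Delta(\{r>\delta\})\to\tau_\delta^2:=\int_{Z\cap\{r>\delta\}}v(z,\nabla g(z))\,S(dz).$$

(b) *Let $d=3$, $z\in Z_0$, $s\to0$ and $s/h\to\infty$. Let $D=D_N$ contain the shell $A=\{s<|x-z|\le es\}$. Then $h^{-10}\int_{A\cap\Re_N}\Gamma_D\,dx\to\kappa_z^2$.*

*Proof.* Fix $u\ne0$. Consider points $x=x_N\to z\in Z$ such that
$$g(x)=h^2u,\qquad B(x,2h)\subset D\cap\Re,\qquad r(x)/h\to\infty,\qquad \nu_N=\frac{\nabla g(x)}{|\nabla g(x)|}\to\nu .$$
Suppose also that $z\in Z_0$ or $x=z+O(h)$.

In $\Gamma_D(x)$ write $y=x+ht+a\nu_N$ with $t\perp\nu_N$, and replace the variable $a$ by $u'=g(y)/h^2$. On $B(x,2h)$ the gradient varies by $O(h)=o(|\nabla g(x)|)$, so
$$dy=(1+o(1))\,h^{d+1}|\nabla g(x)|^{-1}\,S(dt)\,du' .$$
Since $g(x+ht)=O(h^2)$, for fixed $u'$ and $|t|<2$ we have $a=O(h^2/|\nabla g(x)|)=o(h)$. Lemma 5.1(c) and dominated convergence, justified by (4), give
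$$\frac{|\nabla g(x)|}{h^{d+5}}\,\Gamma_D(x)\to|u|\int_{\nu^\perp}\!\int_{\mathbf R}|u'|\operatorname{Cov}\big(\chi(u,Y_z(0)),\chi(u',Y_z(t))\big)\,du'\,S(dt). \tag{9}$$
By (4) and (5), the left side is bounded by $C|u|e^{-|u|/2}$. Because $\int|u|\chi(u,y)\,du=y^2/2$, the integral of the right side over $u$ equals
$$\tfrac14\int_{\nu^\perp}\operatorname{Cov}\big(Y_z(0)^2,Y_z(t)^2\big)\,S(dt)=v(z,\nu). \tag{10}$$

(a) Let $D=\{r>\delta\}$, where $S(Z\cap\{r=\delta\})=0$. This excludes countably many $\delta$. By the coarea formula,
$$\int_{D\cap\Re_N}\Gamma_D\,dx=h^2\int_{-\ell}^{\ell}du\int_{D\cap\Re\cap\{g=h^2u\}}\frac{\Gamma_D}{|\nabla g|}\,dS .$$
For fixed $u$, the surface $\{g=h^2u\}$ is locally a graph which converges in $C^1$ to $\{g=0\}$ and lies within $O(h^2)$ of it. By b7) and the choice of $\delta$, almost every point of the limit surface is interior or exterior to $D\cap\Re$. Dominated convergence, together with (7), (9) and (10), proves (a).

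(b) The functions $g_s(t)=s^{-2}g(z+st)$ converge to $q_z$ in $C^2$ on compact sets. On the shell $1<|t|\le e$, their gradients are bounded away from zero and their level surfaces have uniformly bounded area. The coarea formula gives
$$h^{-10}\int_{A\cap\Re_N}\Gamma_D\,dx=\int_{-\ell}^{\ell}du\int_{\{g_s=h^2u/s^2,\ 1<|t|\le e\}}\frac{h^{-8}(|\nabla g|\,\Gamma_D)(z+st)}{|\nabla g_s(t)|^2}\,S(dt).$$
For fixed $u$, these surfaces converge locally in $C^1$ to the cone $\{q_z=0\}$. By (9) and (10), the limit is the integral of $v(z,H(z)t)$ over the part of the cone in the shell. The integrand is homogeneous of degree $-2$, so this integral equals $\kappa_z^2\int_1^edy/y=\kappa_z^2$. ∎

By (5), $\Delta(Q\cap\{r>\delta\})\le C_\delta\ell^2h^{d+3}$, which is $o(h^{(d+7)/2})$ for $d\ge2$. Let a bar denote centring. Lemma 5.3(a) and Theorem 4.1 give
$$h^{-(d+7)/2}\bar\Delta(\{r>\delta\})\Rightarrow\tau_\delta\varsigma,\qquad d\ge2. \tag{11}$$

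If $z\in Z_0$ and $H(z)$ is definite, then $|g(x)|\ge c'|x-z|^2$ near $z$. Hence, for small $\delta$,
$$\big\|\Delta(\{Rh<|x-z|\le\delta\})\big\|\le Ch^{d+2}\int_{|t|>R}|t|^2e^{-c'|t|^2}dt. \tag{12}$$

**Lemma 5.4.** *We have $h^{-d-2}\Delta(B(z,Rh))\Rightarrow J_z^R$, jointly for $z\in Z_0$ and finitely many $R$, and all mixed moments converge. If $d\le2$ or $H(z)$ is definite, then $J_z$ exists and is neither constant nor normal.*

*Proof.* For large $N$, the variable in question equals
$$\int_{|t|\le R}h^{-2}|g(z+ht)|\,I_N(z+ht)\,dt .$$
It is bounded uniformly in $N$. Also $h^{-2}g(z+ht)\to q_z(t)$, which is nonzero almost everywhere. Mixed moments converge by Fubini's theorem, Lemma 5.1(c) and bounded convergence. This implies convergence in law.

Passing to the limit in (8) if $d\le2$, or in (12) if $H(z)$ is definite, gives $\sup_{R'>R}\operatorname{Var}(J_z^{R'}-J_z^R)\to0$ as $R\to\infty$. (The proof of (8) applies equally to the shell about a single point $z$.) So $J_z$ exists.

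Represent $G_z(t)=\int K(t-y)\,\mathcal W(dy)$, where $\mathcal W$ is white noise. Let $\mathsf P_R$ be the Cameron–Martin measure under which $\mathcal W$ has drift $-2\sigma(z)^{-1}q_z\mathbf 1_{B(0,R+1)}$. Its density is in $L^2(\mathsf P)$. Its relative entropy is half the squared $L^2$ norm of the drift, hence at most $CR^{d+4}$.

Under $\mathsf P_R$, the law of $Y_z(t)$ is unchanged for $|t|>R+2$. For $|t|\le R$, the normal variable $q_z(t)+Y_z(t)$ has mean $-q_z(t)-b(z)$, because $K*q_z=q_z+b(z)$. Thus $\chi(q_z(t),Y_z(t))=1$ with probability at least $1/2$ wherever $|t|\le R$ and $|q_z(t)|>|b(z)|$. Also $\mathsf EJ_z^{R+2}\le CR^d$, since $|u|\chi(u,y)\le|y|$. For large $R$ it follows that
$$\mathsf E_RJ_z=\mathsf E_RJ_z^{R+2}-\mathsf EJ_z^{R+2}\ge c'R^{d+2}.$$

Suppose that $J_z$ were normal with variance $s^2\ge0$. The entropy inequality would give
$$\lambda\,\mathsf E_RJ_z\le CR^{d+4}+\ln\mathsf Ee^{\lambda J_z}=CR^{d+4}+\lambda^2s^2/2 .$$
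Taking $\lambda=R^{d/2+2}$ yields $\mathsf E_RJ_z\le CR^{d/2+2}$, a contradiction. ∎

*Proof of cases 2)–6).* The function $\rho$ is continuous and nonnegative, with $\rho(0)>0$, so $v>0$. Hence $\kappa>0$ in case 5). If $Z\ne Z_0$, then b7) provides a nonsingular zero inside $\Re$, so $\tau>0$.

*Case 2).* The set $Z$ is finite and lies inside $\Re$. Near $z\in Z$, let $x_z(u)$ solve $g(x)=h^2u$. Then
$$h^{-4}\Delta=\sum_{z\in Z}\int_{-\ell}^{\ell}\frac{|u|\,I_N(x_z(u))}{|g'(x_z(u))|}\,du ,$$
and $x_z(u)=z+O(h^2)$ for fixed $u$. By Lemma 5.1(c) and convergence of moments, the part with $|u|\le R$ converges in law to
$$\sum_z|g'(z)|^{-1}\int_{-R}^R|u|\,\chi(u,Y_z(0))\,du .$$
The remaining part has mean at most $C\int_R^\infty ue^{-u}du$. Let $R\to\infty$ and use $\int|u|\chi(u,y)\,du=y^2/2$.

*Case 3).* By Lemma 5.4, it suffices to show that
$$\lim_{R\to\infty}\limsup_{N\to\infty}h^{-2d-4}\operatorname{Var}\Delta(\{r>Rh\})=0 .$$
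For $d\le2$, (8) bounds the expression by $CR^{d-3}$. If $Z=Z_0$, then every $H(z)$ is definite, since near a point with indefinite Hessian there are nonsingular zeros. In addition, $\Re_N\subset\{r\le\delta\}$ for large $N$. So (12) applies.

*Case 4).* The points of $Z_0$ are isolated in $Z$, so $\tau=\tau_\delta<\infty$ for small $\delta$. Split $\Delta$ over the sets $\{r\le Rh\}$, $\{Rh<r\le\delta\}$ and $\{r>\delta\}$. Since $d+2=(d+7)/2=5$, Lemma 5.4 and (11) give the limits of the first and third parts under the same normalization. These parts depend on the sample in disjoint sets whose measures tend to zero. Lemma 4.1, applied to their complex exponentials, shows that they are asymptotically independent. By (12), the second part is negligible as $R\to\infty$.

*Case 5).* Put $n=\lfloor\ln(1/(h\ell^3))\rfloor\sim|\ln h|$ and $D=\{h\ell^2<r\le e^nh\ell^2\}$. By (8) and the bound $\Delta(\{r\le h\})\le Ch^5$,
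$$\operatorname{Var}\Delta(D^c)=O(h^{10}\ln\ell)=o(h^{10}n).$$
Around each $z\in Z_0$, the set $D$ consists of $n$ shells. Lemma 5.3(b) applies to any sequence of these shells, hence uniformly to all of them. By (7), $\operatorname{Var}\Delta(D)\sim\kappa^2h^{10}n$. By (5), $\Delta(Q\cap D)\le Ch^5=o(h^5\sqrt n)$. Theorem 4.1 gives the result.

*Case 6).* If $Z_0=\emptyset$, this is (11). For $d\ge4$, (8) shows that $\tau_\delta$ is bounded, so $\tau_\delta\uparrow\tau<\infty$ as $\delta\downarrow0$. It also gives
$$h^{-d-7}\operatorname{Var}\Delta(\{r\le\delta\})\le C\delta^{d-3}+Ch^{d-3}.$$
Letting $\delta\to0$ in (11) completes the proof of Theorem 3.1. ∎

*Proof of Corollary 3.1.* The limit in case 2) is nonnegative and nonconstant, so it is not normal. By Cramér's decomposition theorem, an independent sum containing some $J_z$ is neither normal nor constant. The convergence of types theorem excludes a normal limit under any other normalization. For the last assertion, a finite set cannot disconnect a domain when $d\ge2$. Hence $Z$ is infinite, and we are in case 1) or 6). ∎

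### 5.3. The mean error and several classes

*Proof of Theorem 3.2.* We use the following form of Cramér's theorem [14]. If $X$ is a sum of independent centred variables bounded by $\epsilon$, and $\operatorname{Var}X=1$, then $\mathsf P\{X>y\}/\Phi(-y)\to1$ uniformly as $\epsilon(1+|y|)^3\to0$. The same holds for $\mathsf P\{X\ge y\}$.

For $x\in\Re_N\setminus Z$, put $u=|g(x)|/h^2\le\ell$ and
$$y(u)=\frac{u+b(x)\operatorname{sgn}g(x)}{\sigma(x)\|K\|_2}.$$
Uniformly on $\Re_N$ we have $b_N-b\to0$ and $\operatorname{Var}\eta_N-\sigma^2\|K\|_2^2\to0$. Since $h^2\ell^3\to0$, it follows that, uniformly,
$$\mathsf EI_N(x)=(1+o(1))\,\Phi(-y_N),\qquad y_N=y(u)+o(1+u).$$
For $u\ge1$ and large $N$, we have $y(u(1+\delta)^{-2})\le y_N\le y(u(1-\delta)^{-2})$. For $u\le1$, we have $\Phi(-y_N)\sim\Phi(-y(u))$. Multiplying by $|g|$ and integrating proves the two inequalities, with factors $1+o(1)$, for the integrals over $\Re_N$.

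The omitted parts of all the integrals are $O(N^{-p})$ for every $p$. They are negligible because $\Lambda(s)\ge c's^{2d+2}$ for small $s$. To see this, use b2) to choose a point with $|g|=s^2$ close to a zero of $g$ inside $\Re$. On the ball of radius $c's^2$ about that point, $s^2/2\le|g|\le2s^2$. ∎

*Proof of Theorem 3.3.* Put $p_k=\lambda_kf_k$ and $p_*=\max_kp_k$. Then
$$L_N-L^*=\sum_k\int_\Re(p_*-p_k)\,\mathbf 1\{\text{class $k$ is chosen at }x\}\,dx .$$
As in Lemma 5.1(a), class $k$ is chosen with probability at most $Ce^{-(p_*-p_k)/h^2}$. So we may restrict the $k$th integral to $\{0<p_*-p_k\le h^2\ell\}$. These sets lie in shrinking neighborhoods of $Z$. Let $\Delta(D)$ now denote the restricted loss on $D$.

One cube contributes at most $Ch^{d+2}\ell$. If the maximizing gradients are pairwise distinct on $Z$, it contributes at most $Ch^{d+3}\ell^2$, as in (5). In the stated dimensions these bounds are $o(h^{(d+7)/2})$. By Theorem 4.1, it remains to show that $\operatorname{Var}\Delta\ge c'h^{d+7}$.

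Let classes 1 and 2 be those attaining the maximum at the distinguished interior point $z$. Their densities are positive there, since otherwise both gradients would vanish. Passing to subsequences, we may assume that the limits $\alpha_1,\dots,\alpha_M$ of b5) exist. Near $z$, the other classes are chosen with probability $O(N^{-p})$ for every $p$. So the proof of Lemma 5.3(a) applies there, with $\sigma^2=c^{-d-4}\sum_k\alpha_kf_k$.

It provides a small ball $D_1$ about $z$ with $\operatorname{Var}\Delta(D_1)\sim\tau_1^2h^{d+7}$ and $\tau_1>0$. It also provides a thin shell $D_2$ surrounding $D_1$ with $\operatorname{Var}\Delta(D_2)\le\tau_1^2h^{d+7}/4$ for large $N$. Let $D_3$ be the complement of $D_1\cup D_2$. By Lemma 4.1, the correlation of $\Delta(D_1)$ and $\Delta(D_3)$ tends to zero. Hence
$$\|\bar\Delta\|\ge\|\bar\Delta(D_1)+\bar\Delta(D_3)\|-\|\bar\Delta(D_2)\|\ge\big(\tfrac12-o(1)\big)\tau_1h^{(d+7)/2}.\qquad∎$$
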